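# Clause/Term Resolution Is Polynomially Equivalent to a Learning Procedure with Restarts and Free Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

Search procedures for Quantified Boolean Formulas (QBFs) learn clauses from conflicts and terms from solutions. Giunchiglia, Narizzano and Tacchella showed that their computations yield deductions by Q-resolution: on clauses if the input is false, and on terms if it is true. Efficient converses are known for suitable procedures on false formulas. They do not carry over to true formulas in conjunctive normal form, because the input clauses keep propagating and causing conflicts while terms are being learned.

In this paper we prove the correspondence in both directions, for false and true formulas, with one procedure. It restarts after each learned constraint, may branch out of prefix order, uses ordinary unit propagation (leftmost variable first), and generates models from possibly partial assignments. Given a term resolution deduction of length $S$ for a QBF with $n$ variables, we show how to choose the branching literals so that the procedure stops after $O(n^2S^3)$ restarts, without meeting a conflict. The bound does not depend on the number of quantifier alternations. It rests on a new normal form for term resolution.

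## 1. Introduction

Resolution is the standard measure of the power of search procedures in propositional satisfiability (SAT). The procedure of Davis, Logemann and Loveland (1962), *DLL*, produces resolution trees. With learning, restarts and well chosen branching, it matches arbitrary resolution up to a polynomial (Pipatsrisawat & Darwiche, 2011; Atserias, Fichte, & Thurley, 2011).

For Quantified Boolean Formulas (QBFs), both possible answers need a proof. Giunchiglia, Narizzano and Tacchella (2006, Theorems 9, 10 and 12) considered the procedure *Q-DLL* and its learning version *Q-DLL-LN*. They showed that a run yields a deduction by clause resolution on a false input, and by model generation and term resolution on a true one. The converse asks whether every short deduction is matched by a short run. It fails for the standard models of learning with branching in prefix order (Janota, 2016; Beyersdorff & Böhm, 2023). For *false* formulas, Beyersdorff and Böhm (2023, Theorem 6.9) recovered it with restarts, free branching and ordinary unit propagation.

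In this paper we obtain the converse for true formulas as well. We define a procedure *Q-DLL-RS* which has those three features and learns both clauses and terms. It propagates the leftmost unit literal first, and it generates a model from the whole current assignment as soon as all clauses are satisfied. It never ignores a conflict or a solution, and never branches while a literal is unit. For every QBF in conjunctive normal form with $n$ variables we prove the following, where a round is the computation between two restarts.

1. Under every branching heuristic the procedure terminates, and a run with $r$ rounds yields a deduction of length at most $(2n+1)r$.
2. Given a clause deduction of length $S$, the branching literals can be chosen so that there are at most $S$ rounds.
3. Given a term deduction of length $S$, they can be chosen so that there are at most $2n(n+1)S^3+1$ rounds, none ending in a conflict.

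The first two statements adapt known arguments. The third is our contribution, and to our knowledge it is the first polynomial simulation of term resolution by a procedure of this kind. It is not the dual of the second. A term deduction may pass through terms which falsify an input clause, and the search cannot learn such terms. We show that they can all be avoided at polynomial cost.

Section 2 fixes the notation. Section 3 presents the two calculi and the procedure, and extracts deductions from runs. Section 4 turns deductions into runs. Conclusions and related work are in Section 5, and one longer proof is in the appendix. Throughout, "resolution" means Q-resolution.

## 2. Quantified Boolean Logic

A *literal* is a variable or a negated variable, and $\bar l$ is the complement of $l$. For a set $X$ of literals, $\overline X=\{\bar l: l\in X\}$, and $X$ is *consistent* if $X\cap\overline X=\emptyset$. A *clause* is a consistent set read as a disjunction. A *term* is a consistent set read as a conjunction. Both are called *constraints*.

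We fix a QBF
$$\varphi=Q_1z_1\ldots Q_nz_n\,\Phi\qquad(n\ge1),$$
where each $Q_i$ is $\exists$ or $\forall$, and the *matrix* $\Phi$ is a set of clauses over the distinct variables $z_1,\ldots,z_n$. The semantics is the usual one. The literals $z_i$ and $\bar z_i$ have *position* $i$, and are *existential* or *universal* according to $Q_i$. For $0\le t\le n$ we write
$$X^t=\{l\in X:\ l\text{ has position at most }t\}.$$

We also use the following notions.

- For a clause $C$, $min(C)=C^d$, where $d$ is the greatest position of an existential literal in $C$, or $0$ if there is none.
- For a term $T$, $min(T)=T^d$, where $d$ is the greatest position of a universal literal in $T$, or $0$ if there is none.
- A constraint $W$ is *minimal* if $W=min(W)$.
- A set $X$ *satisfies* a clause $C$ if $X\cap C\neq\emptyset$, and *falsifies* it if $\overline C\subseteq X$.
- An *implicant* is a term which satisfies every clause of $\Phi$.

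The clauses of $\Phi$ are assumed to be minimal, which loses no generality (Giunchiglia et al., 2006, Theorem 1).

## 3. Resolution and a *DLL* Based Procedure with Restarts

We recall the two calculi, define the procedure, and then read deductions off its runs.

### 3.1 Clause and Term Resolution

Let $W_1$ and $W_2$ be two clauses (resp. terms), and let $l$ be an existential (resp. universal) literal with $l\in W_1$ and $\bar l\in W_2$. If $R=(W_1\cup W_2)\setminus\{l,\bar l\}$ is consistent, then $min(R)$ is the *resolvent* of $W_1$ and $W_2$ on $l$.

- A *clause deduction* is a sequence of clauses ending with the empty clause, each belonging to $\Phi$ or being a resolvent of two earlier ones.
- A *term deduction* is a sequence of terms ending with the empty term. Each is a resolvent of two earlier ones, or is obtained by *model generation*: it is $min(M)$ for an implicant $M$, which is recorded with it.

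The *length* of a deduction is its number of lines. The QBF $\varphi$ is false if and only if it has a clause deduction (Kleine Büning, Karpinski, & Flögel, 1995). It is true if and only if it has a term deduction (Giunchiglia et al., 2006, Theorem 5).

### 3.2 The Procedure *Q-DLL-RS*

The procedure keeps a set $\Theta$ of learned clauses and a set $\Psi$ of learned terms. An *assignment* $\mu$ is a sequence of literals on distinct variables, which we also treat as a set. The empty assignment is $\epsilon$.

A literal $l$ is *unassigned* in a consistent set $X$ if $l,\bar l\notin X$. An unassigned literal $l$ is *unit* in $X$ if

- $l$ is existential, and some $C\in\Phi\cup\Theta$ contains $l$ while $X$ falsifies $C\setminus\{l\}$; or
- $l$ is universal, and some $T\in\Psi$ contains $\bar l$ while $T\setminus\{\bar l\}\subseteq X$.

When a unit literal is assigned, one such constraint is recorded as its *reason*.

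```
 0 function Q-DLL-RS(φ)
 1   Θ := {}; Ψ := {}; free := TRUE;
 2   repeat
 3     W := Round(ε);
 4     if (W is empty) return W;
 5     if (W is a clause) { free := (W ∉ Φ ∪ Θ); add W to Θ }
 6     else { free := (W ∉ Ψ); add W to Ψ }.

 7 function Round(μ)
 8   if (μ falsifies some C ∈ Φ ∪ Θ) return Analyze(C, μ);
 9   if (μ includes some T ∈ Ψ) return Analyze(T, μ);
10   if (μ satisfies all of Φ ∪ Θ) return Analyze(the term min(μ), μ);
11   if (some literal is unit in μ) l := a unit literal of least position;
12   else if (free) l := any unassigned literal;
13   else l := an unassigned literal of least position;
14   return Round(μ; l).
```

Figure 1: The procedure *Q-DLL-RS*.

In Figure 1, a *round* is one execution of line 3. A literal chosen at line 12 or 13 is a *split*, and a split is *due* when none of the tests at lines 8–11 succeeds. The flag *free* serves only to ensure termination.

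*Analyze*$(W,\mu)$ scans $\mu$ from its last literal to its first.

- If $W$ is a clause, then at each existential literal $l$ assigned as unit with $\bar l\in W$, it replaces $W$ by its resolvent with the reason of $l$.
- If $W$ is a term, it does the same at each universal literal $l$ assigned as unit with $l\in W$.

It returns the final $W$. This is the decision learning scheme of SAT.

Thus, unlike *Q-DLL-LN*, the procedure restarts and may split out of order. Its tests at lines 8, 9 and 11 do not discard unassigned literals on account of their quantifiers, and there is no rule for monotone literals. Line 10 also inspects the learned clauses.

Our simulations control only the splits. Ties at lines 8, 9 and 11, and the choice of reasons, may be settled arbitrarily.

### 3.3 From Runs to Deductions

**Lemma 1** *Each call of Analyze in Figure 1 performs at most $n$ resolutions, all legal, and returns a minimal constraint $W$. Moreover:*

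- *if $W$ is a clause, then $\mu$ falsifies it, and its existential literals are complements of splits;*
- *if $W$ is a term, then $W\subseteq\mu$, its universal literals are splits, and it contains every universal split of the initial term.*

**Proof.** Consider terms. The initial term is minimal and included in $\mu$. The reason of $l$ consists of $\bar l$ and of literals preceding $l$ in $\mu$. So the only clash is on $l$, and the resolvent is again minimal and included in $\mu$. The literal $l$ never returns, since later steps introduce only literals preceding it. A universal split is neither resolved upon nor deleted by $min$. For clauses, replace "included in" by "falsified by" and exchange the quantifiers. □

**Theorem 1** *For every choice of splits, Q-DLL-RS terminates. It returns the empty clause if $\varphi$ is false and the empty term if $\varphi$ is true. A run with $r$ rounds yields a deduction of that constraint of length at most $(2n+1)r$.*

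**Proof.** Suppose that a round with *free* = FALSE returns a nonempty $W$. By Lemma 1 and minimality, the variable of greatest position in $W$ was assigned by a split. At that moment all the other variables of $W$ were assigned. If $W$ had already been present, it would have made a literal unit, and no split would have been due.

So one of any two consecutive rounds returns a new or empty constraint. There are finitely many constraints, hence the run terminates.

A round uses at most $n$ resolutions, together with one model generation or at most $n+1$ input clauses. Collecting these lines from the rounds of the same type as the last one gives the deduction. The answer is correct because both calculi are sound. □

## 4. From Deductions to Runs

We start with false formulas (Subsection 4.1). For true formulas we first normalize the deduction (Subsection 4.2), and then make the procedure follow it (Subsection 4.3).

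### 4.1 False QBFs

The next proof is the absorption argument of Atserias et al. (2011) and Pipatsrisawat and Darwiche (2011), a version of which Beyersdorff and Böhm (2023) developed for QBFs. We include it to cover our exact procedure.

**Theorem 2** *If $\varphi$ has a clause deduction of length $S$, the splits can be chosen so that Q-DLL-RS stops within $S$ rounds.*

**Proof.** Every round will return a new or empty clause, so $\Psi$ stays empty and *free* stays true.

Call a consistent set *stable* if it falsifies no clause of $\Phi\cup\Theta$ and no literal is unit in it. If $\mu$ is included in a stable set $\sigma$, then every literal unit in $\mu$ belongs to $\sigma$.

A *witness* against a clause $C$ is a stable set which either falsifies $C$, or falsifies $C\setminus\{x\}$ and leaves $x$ unassigned for some existential $x\in C$. A clause is *absorbed* if it has no witness. Learning preserves absorption, and a clause which includes a member of $\Phi\cup\Theta$ is absorbed.

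We absorb the lines of the deduction in order. Let $C=min(R)$ be a resolvent of two absorbed clauses. No stable set includes $\overline R$, since it would be a witness against one of them. If $C$ has a witness $\sigma$, perform a round which splits, skipping assigned literals,

1. on the literals of $\overline C\cap\sigma$;
2. on the remaining literal $\bar x$ of $\overline C$, if there is one;
3. on the complements of the literals in $R\setminus C$, which are universal.

During the first stage $\mu\subseteq\sigma$, so $x$ is still unassigned afterwards. Universal literals are never unit. Hence $\mu\cup\overline R$ stays consistent throughout.

The test at line 10 cannot succeed, because $\mu\cup\overline R$ would then be stable. No split is due after the third stage, because $\mu$ would be a stable set including $\overline R$. So the round ends at line 8.

By Lemma 1, the returned clause is minimal and included in $R$, hence in $C$. If it is nonempty, it is new, since $C$ was not absorbed. Storing it makes $C$ absorbed.

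Once the empty clause is absorbed there are no stable sets. The next round then ends at line 8 without a split, and returns the empty clause. The deduction has at most $S-1$ resolvents, so at most $S$ rounds are used. □

### 4.2 A Normal Form for Term Resolution

To see why this proof does not dualize, consider the true QBF
$$\forall y_1\forall y_2\exists x_1\forall y_3\exists x_2\ \{\{\bar y_1,x_1\},\{x_1,y_3,x_2\},\{x_1,\bar x_2\}\}.$$
Model generation gives $\{\bar y_1,\bar x_1,y_3\}$, $\{y_1,y_2\}$ and $\{y_1,\bar y_2\}$. Resolving these in order gives $\{y_2,\bar x_1,y_3\}$ and then $\{y_1,\bar x_1,y_3\}$. The last term falsifies the first input clause, so an assignment which includes it is stopped at line 8.

Here the detour is easy to remove. In general we must remove all such detours without losing the sharing of subdeductions. We must also prevent the input clauses from forcing unwanted existential literals into the learned terms. The following notion does both.

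A *$t$-segment* is a set $M^t$ where $M$ is an implicant. If $X$ is consistent and $M^t\subseteq X=X^t$, then $X$ is also a $t$-segment, as the implicant $M\cup X$ shows.

A *$t$-extension* of a term $Y$ is a set $P$ such that

- $P=\{x\}$ with $x$ an existential literal of position $t$, or $P=\{y,\bar y\}$ with $y$ universal;
- the variable of $P$ does not occur in $Y$; and
- $Y\cup\{p\}$ is a $t$-segment for each $p\in P$.

In particular, all literals of $Y$ and $P$ have position at most $t$.

A *segment deduction* is a sequence of terms $Y_1,\ldots,Y_L$ with $Y_L=\emptyset$, in which each $Y_i$

- is an implicant; or
- comes with a $t_i$-extension $P_i$ such that, for every $p\in P_i$, the set $Y_i\cup\{p\}$ includes an earlier term of the sequence.

**Theorem 3** *A term deduction of length $S$ can be transformed in polynomial time into a segment deduction of length at most $(n+1)S^3$.*

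The idea is to attach the initial part of an implicant to each term, and to shorten that part one position at a time. To drop a universal literal, we replay the deduction and find other implicants which account for its complement. The part already attached makes every term of the replay a segment.

**Proof.** Let $T_1,\ldots,T_S$ be the deduction. Write $T_i=min(R_i)$, where $R_i$ is the recorded implicant or the set $R$ of the resolution step. Let $d_i$ be the greatest position of a universal literal in $R_i$, or $0$ if there is none. Thus $T_i=R_i^{d_i}$.

Let $\mathcal M$ be the set of recorded implicants, so $1\le|\mathcal M|\le S$. We build a list, starting with the members of $\mathcal M$. A set is *reached* if it includes a listed term. For $i=1,\ldots,S$, and for each $i$ for $t=n,n-1,\ldots,d_i$, we extend the list so as to establish:

> $A(i,t)$: for every $M\in\mathcal M$, the set $R_i^t\cup M^t$ is reached if it is consistent.

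$A(i,n)$ holds from the start, and $A(S,0)$ says that the empty term has been listed.

Let $d_i\le t<n$. Assume $A(i,t+1)$, and $A(j,d_j)$ for all $j<i$. Fix $M\in\mathcal M$ such that $X=R_i^t\cup M^t$ is consistent. Choose a literal $l$ of position $t+1$ as follows.

- If $z_{t+1}$ is existential, take $l\notin R_i$.
- If $z_{t+1}$ is universal, take $l$ with $\bar l\notin M$. In this case $l,\bar l\notin R_i$, because $t+1>d_i$.

For $j\le i$ put $X_j=X\cup T_j^t$.

*Claim.* Taking $j=1,\ldots,i$ in turn, if $X_j$ is consistent and $l\notin T_j$, then $X_j$ is reached after listing at most one further term.

Since $X_i=X$ and $l\notin T_i$, the claim for all $M$ gives $A(i,t)$. We prove it by induction on $j$.

If $j<i$ and $d_j\le t$, then $X_j$ includes $T_j\cup M^{d_j}$, which is reached by $A(j,d_j)$. In all other cases,
$$l\notin R_j\quad\text{and}\quad R_j^t\subseteq X_j.\tag{1}$$
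For $j=i$ this holds by the choice of $l$ and $X$. For $d_j>t$ it holds because $R_j^{t+1}=T_j^{t+1}$. There are now three cases.

1. *$T_j$ comes from model generation.* Then $R_j\in\mathcal M$. By (1) and $l\notin R_i$, the consistent set $X_j\cup\{\bar l\}$ includes $R_i^{t+1}\cup R_j^{t+1}$. It is therefore a $(t+1)$-segment, and it is reached by $A(i,t+1)$.

   If $l$ is existential, list $X_j$ with the $(t+1)$-extension $\{\bar l\}$.

   If $l$ is universal, then $X_j\cup\{l\}$ includes $R_i^{t+1}\cup M^{t+1}$, so it too is a reached $(t+1)$-segment. List $X_j$ with the $(t+1)$-extension $\{l,\bar l\}$.

2. *$T_j$ is a resolvent on a literal of position greater than $t$.* Some premise $T_h$ omits $l$. Indeed, if the resolved variable is $z_{t+1}$, take the premise containing $\bar l$; otherwise both premises omit $l$ by (1). We have $T_h^t\subseteq R_j^t$, so $X_h\subseteq X_j$. By induction $X_h$ is reached, and so is $X_j$.

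3. *$T_j$ is a resolvent of $T_h\ni y$ and $T_k\ni\bar y$, where $y$ has position at most $t$.* By (1), both premises omit $l$, and
$$X_h\subseteq X_j\cup\{y\},\qquad X_k\subseteq X_j\cup\{\bar y\}.$$
If $X_j$ contains $y$ or $\bar y$, then it includes $X_h$ or $X_k$, and it is reached by induction. Otherwise both right-hand sides are consistent, and hence reached by induction. They are $t$-segments because they include $M^t$. List $X_j$ with the $t$-extension $\{y,\bar y\}$.

This proves the claim. We cut the list at the empty term. At most one term is added for each quadruple $(i,t,M,j)$, so the length is at most $S+nS^3\le(n+1)S^3$. All the tests are inclusions or consistency checks on explicit sets. □

### 4.3 True QBFs

Segments keep the input clauses from interfering, but learned terms might still propagate literals that lead to a conflict. To prevent this we make each new term contain a universal literal $g$, the *guard*, and split on $g$ only when the intended assignment is in place. This settles the branch in which $g$ is true. In the other branch the next universal variable becomes the guard, and so on.

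We first select these branches. Fix a segment deduction $Y_1,\ldots,Y_L$. An *$a$-opening* is a term with one literal at each of the positions $1,\ldots,a$ and no others. For an $a$-opening $\gamma$, let $i(\gamma)$ be the least $i$ with $Y_i\subseteq\gamma$. It exists because $Y_L=\emptyset$. Call $\gamma$ *safe* if $Y_{i(\gamma)}$ is an implicant or $t_{i(\gamma)}>a$.

**Lemma 2** *There is an implicant $\beta$ which assigns all the variables and is such that, for every universal variable $z_a$,*

- *$\bar z_a\in\beta$; and*
- *the $a$-opening $\gamma_a=\beta^{a-1}\cup\{z_a\}$ is safe.*

**Proof.** The empty opening is safe. Let $\gamma$ be a safe $(a-1)$-opening, let $l$ have position $a$, and suppose that $\gamma'=\gamma\cup\{l\}$ is unsafe. Put $i=i(\gamma')$. Then $Y_i$ is not an implicant and $t_i\le a$.

No $p\in P_i$ belongs to $\gamma'$, since $\gamma'$ would then include a term earlier than $Y_i$. As $\gamma'$ assigns the variable of $P_i$, we get $P_i=\{x\}$, with $x$ existential of position $t_i$ and $\bar x\in\gamma'$.

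All positions in $Y_i$ are thus smaller than $a$. So $Y_i\subseteq\gamma$ and $i=i(\gamma)$. Since $\gamma$ is safe, $t_i=a$ and $l=\bar x$.

Consequently, at most one choice of $l$ is unsafe, and none is if $z_a$ is universal. Build $\beta$ from left to right by safe choices, taking the negative literal at each universal position. Then every $\gamma_a$ is safe. Finally, $\beta$ is a safe $n$-opening and every $t_i$ is at most $n$, so $\beta$ includes an implicant. □

For a set $X$ of literals, let $cl(X)$ be the least superset of $X$ with the following property: if it falsifies $C\setminus\{x\}$, where $C\in\Phi$ and $x\in C$ is existential, then it contains $x$.

Fix a universal variable $g=z_a$ and an $a$-opening $\gamma$ containing $g$.

- The state of the procedure is *guarded* if $\Theta=\emptyset$, *free* is true, and every term of $\Psi$ contains $g$ or the complement of a literal of $\gamma\setminus\{g\}$.
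- A term $X\supseteq\gamma$ is *covered* if it includes a term of $\Psi$, or if $cl(X\setminus\{g\})$ satisfies every clause of $\Phi$.

A covered term stays covered when it is enlarged and when new terms are learned.

**Lemma 3** *Assume that the state is guarded. Let $Y\supseteq\gamma$ be a term which*

- *is an implicant; or*
- *has a $t$-extension $P$ such that $Y\cup\{p\}$ is covered for every $p\in P$.*

*Then the splits can be chosen so that $Y$ is covered after at most two rounds. Each of these rounds returns a new term containing $g$, so the state remains guarded.*

The proof is given in Appendix A.

**Theorem 4** *If $\varphi$ has a term deduction of length $S$, the splits can be chosen so that Q-DLL-RS stops within $2n(n+1)S^3+1$ rounds, none of which ends at line 8.*

**Proof.** Take a segment deduction of length $L\le(n+1)S^3$ from Theorem 3, and take $\beta$ from Lemma 2. We perform one phase for each universal variable $z_a$, from left to right, with $g=z_a$ and $\gamma=\gamma_a$. Every term learned in an earlier phase contains an earlier guard, whose complement is in $\gamma\setminus\{g\}$. So each phase starts in a guarded state.

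In a phase we take $i=1,\ldots,i(\gamma)$ in turn, and cover $Y=\gamma\cup Y_i$ whenever it is consistent. If $Y_i$ is an implicant, so is $Y$, and Lemma 3 applies.

Suppose that $Y_i$ is not an implicant. Then $t_i>a$. For $i=i(\gamma)$ this is the safety of $\gamma$. For $i<i(\gamma)$, the term $Y_i$ is consistent with $\gamma$ but not included in it, so it has a literal of position greater than $a$.

If $p\in P_i$ and $Y\cup\{p\}$ is consistent, then $Y\cup\{p\}$ includes $\gamma\cup Y_j$ for some $j<i$, and is therefore covered. There are two possibilities.

- The variable of $P_i$ has position at most $a$. Since $t_i>a$, $P_i$ is a universal pair. One of its literals is in $\gamma$, so $Y$ is already covered.
- The variable of $P_i$ has position greater than $a$. Then each $Y\cup\{p\}$ is consistent, lies within positions $1,\ldots,t_i$, and includes the $t_i$-segment $Y_i\cup\{p\}$. So $P_i$ is a $t_i$-extension of $Y$, and Lemma 3 applies.

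At $i=i(\gamma)$ we have covered $\gamma$ itself. All the phases together use at most $2nL$ rounds.

In one last round, always split on the unassigned literal of $\beta$ with least position. Then $\mu\subseteq\beta$ throughout. Indeed, a literal made unit by a clause belongs to the implicant $\beta$. Every stored term contains a guard $z_a\notin\beta$, so it can make only $\bar z_a\in\beta$ unit. In particular, the tests at lines 8 and 9 never succeed.

Suppose that a split is due and the first unassigned variable $z_a$ is universal. Then $cl(\beta^{a-1})\subseteq\mu$. But $\gamma_a$ was covered in its phase. So either $\mu$ satisfies $\Phi$, or some stored term is included in $\beta^{a-1}\cup\{z_a\}$. One of the tests at lines 9–11 then succeeds, a contradiction.

Thus the round has no universal split and ends at line 10. By Lemma 1 it returns a minimal term without universal literals, which is the empty term. □

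**Theorem 5** *Runs of Q-DLL-RS are polynomially equivalent to clause deductions on false QBFs, and to term deductions on true QBFs. That is, given $\varphi$, a run can be translated into a deduction and a deduction into a run in polynomial time.*

**Proof.** Combine Theorems 1, 2 and 4. The construction in Theorem 4 needs only set inclusions and the computation of $cl$. In Theorem 2, a witness against $C$ can be found by unit propagation from $\overline C$ and from each $\overline{C\setminus\{x\}}$. This suffices because, if a set has a stable superset, unit propagation computes the least one. □

## 5. Conclusions and Related Work

We have turned the correspondence of Giunchiglia et al. (2006) into a polynomial equivalence for a variant of their learning procedure. For every QBF in conjunctive normal form, true or false, the shortest run and the shortest deduction are polynomially related. No variable or clause is added to the input.

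As in SAT, the splits are computed from a given deduction, so the result does not provide an efficient branching heuristic. The equivalence persists if the procedure gets optional moves which consist of deduction steps and are counted as such, for instance calls to *Q-DLL-LN*. We do not prove it when the stronger unit rule or the monotone literal rule of *Q-DLL-LN* is compulsory. Our proof also uses leftmost-first propagation, and it uses the fact that model generation keeps the guard.

The closest earlier result is Theorem 6.9 of Beyersdorff and Böhm (2023). It simulates a clause deduction of length $S$ in size $O(n^3S)$, for any asserting learning scheme, and concerns false formulas only. Böhm and Beyersdorff (2024) give similar characterizations of QU-resolution and of a variant of long-distance resolution.

Böhm, Peitl and Beyersdorff (2024a, 2024b) and Choudhury and Mahajan (2025) formalize and compare procedures which also learn terms. The comparisons include exponential gains from out-of-order branching on true formulas (Böhm et al., 2024b). Some of these models generate terms only from total assignments, and Theorem 4 does not address that restriction. Slivovsky (2022) gives a sound and terminating procedure based on propositional unit propagation. For the direction from runs to deductions, Van Gelder (2012) showed that the conflict analysis of *Q-DLL-LN* can take exponential time, and proposed a polynomial alternative which Lonsing, Egly and Van Gelder (2013) made practical.

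Some of our tools have precedents. Lemma 2 is a form of strategy extraction from deductions (Goultiaeva, Van Gelder, & Bacchus, 2011; Balabanov & Jiang, 2012). The guard works like the activation literals of incremental SAT solving (Eén & Sörensson, 2003), although ours is a variable of the input. Mull, Pang and Razborov (2022) also rebuild resolution proofs one variable at a time along a fixed order, in their study of ordered decisions in SAT. To our knowledge, segment deductions and Theorem 3 are new.

## Appendix A. Proof of Lemma 3

Assume that $Y$ is not covered, since otherwise no round is needed. We first choose the implicants which guide the round, and then follow the round before and after the split on $g$.

**The guiding implicants.** An implicant contains a literal of every input clause. This gives:

> (a) If $M$ is an implicant and $\mu\cup M$ is consistent, then $\mu$ falsifies no clause of $\Phi$, and every existential literal unit in $\mu$ belongs to $M$. Also, $X\subseteq M$ implies $cl(X)\subseteq M$.

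If $Y$ is an implicant, then $cl(Y)=Y$.

Otherwise, for each $p\in P$ choose an implicant $M_p$ with $M_p^t=Y\cup\{p\}$. Suppose that $Y\cup\{p\}$ includes no stored term. Since it is covered, $cl(Y\cup\{p\})$ satisfies $\Phi$, and by (a) this set lies between $Y\cup\{p\}$ and $M_p$. In this situation we replace $M_p$ by $cl(Y\cup\{p\})$. Hence:

> (b) Either $Y\cup\{p\}$ includes a stored term, or all the universal literals of $M_p$ belong to $Y\cup\{p\}$.

In a nonempty minimal term, the literal of greatest position is universal. Moreover, an existential $p$ has position $t$. Hence:

> (c) If $T\subseteq M_p$ is a minimal term whose universal literals belong to $Y\cup\{p\}$, then $T\subseteq Y\cup\{p\}$, and $p\in T$ only if $p$ is universal.

Whether or not $Y$ is an implicant, we have:

> (d) $cl(Y)$ is included in an implicant, and includes no stored term.

This is immediate if $Y$ is an implicant, because $Y$ is not covered. Otherwise $cl(Y)\subseteq M_p$, and the universal literals of $cl(Y)$ are those of $Y$. By (c), a stored term included in $cl(Y)$ would be included in $Y$, which is impossible.

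**Before the guard.** Split on unassigned literals of $Y\setminus\{g\}$ for as long as there are any. We claim that $\mu\subseteq cl(Y\setminus\{g\})$ throughout.

While this holds, the tests at lines 8 and 9 fail by (d), and the test at line 10 fails because $Y$ is not covered. Existential unit literals preserve the inclusion. Suppose that a stored term $T$ makes a literal unit. As the state is guarded, there are two cases.

- $T$ contains $\bar b$ for some $b\in\gamma\setminus\{g\}$. Since $\bar b\notin\mu$, the unit literal is $b$, which belongs to $Y\setminus\{g\}$.
- $T$ contains $g$. Since $g\notin\mu$, we get $T\subseteq\mu\cup\{g\}\subseteq cl(Y)$, contrary to (d).

This proves the claim. So we arrive at a point where a split is due, $Y\setminus\{g\}\subseteq\mu$, and $g$ is unassigned. We split on $g$, obtaining $Y\subseteq\mu\subseteq cl(Y)$.

If $Y$ is an implicant, the round now ends at line 10. By Lemma 1, the returned term contains $g$ and is included in $Y$. It is new because $Y$ was not covered, and we are done. From now on $Y$ is not an implicant.

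**After the guard.** Suppose that a further split becomes due. Then the variable of $P$ is unassigned. Otherwise $\mu$ would include $cl(Y\cup\{p\})$ for some $p\in P$, and the test at line 9 or 10 would succeed because $Y\cup\{p\}$ is covered. We split on a literal of $P$. Thus there is at most one split after $g$.

Call $p\in P$ *live* if $\bar p\notin\mu$. We show that the following holds until the round ends:

> (e) Some $p\in P$ is live. For every live $p$, the set $\mu\cup M_p$ is consistent, and $M_p$ contains all the existential literals of $\mu$.

Just after the split on $g$, (e) follows from $\mu\subseteq cl(Y)\subseteq M_p$. Let $l$ be the next literal assigned.

1. If $l\in P$, then $l$ is the only live literal afterwards, and $l\in M_l$.
2. If $l$ is an existential unit literal, then by (a) it belongs to $M_p$ for every live $p$. In particular, it is not the complement of a live literal.
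3. Let $l\notin P$ be a universal unit literal. It does not change which literals are live. Suppose that $\bar l\in M_p$ for a live $p$. Since $Y\subseteq\mu$, $l$ is unassigned and $l\notin P$, we have $\bar l\notin Y\cup\{p\}=M_p^t$. So $l$ has position greater than $t$.

   By (b), $Y\cup\{p\}$ includes a stored term $T$. As $Y$ is not covered, $p\in T$, and $p$ is universal by (c). If $p\in\mu$, the round would have ended at line 9. Otherwise $T$ makes $\bar p$ unit at a position at most $t$, and line 11 would not have selected $l$. Both alternatives are impossible, so $\bar l\notin M_p$.

This proves (e). By (a), the test at line 8 never succeeds.

**The learned term.** The round ends at line 9 or 10, with $\gamma\subseteq\mu$. A stored term included in $\mu$ contains $g$, because the state is guarded. The term $min(\mu)$ also contains $g$. By Lemma 1, so does the returned term $W$.

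Let $p$ be live at the end. If we split on a literal of $P$, that literal is $p$. The universal literals of $W$ are splits, so they belong to $Y\cup\{p\}$. Its existential literals belong to $M_p$ by (e). So $W\subseteq M_p$, and (c) gives $W\subseteq Y\cup\{p\}$, where $p\in W$ only if $p$ is a universal split.

If $p\notin W$, then $W\subseteq Y$. So $W$ is new, and storing it covers $Y$.

If $p\in W$, then $W$ is again new, since otherwise $\bar p$ would have been unit when we split on $p$. We store $W$ and repeat the construction. In the second round no split on the variable of $P$ can be due, because $W$ makes $\bar p$ unit whenever $Y\subseteq\mu$ and $p$ is unassigned. That round therefore returns a new term which contains $g$ and is included in $Y$. □
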